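# What PQMass Can Detect: Sharp Guarantees for Two-Sample Testing with Random Voronoi Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

PQMass compares two samples through their counts in the Voronoi cells of $k$ random reference points. It is known to separate distinct smooth densities with positive probability when $k=2$, and with probability tending to one as $k\to\infty$. We replace these qualitative guarantees by bounds that are sharp up to constants. For a reference density bounded above and below on a ball, the information kept by the cells is equivalent to the squared Laplace-kernel discrepancy at bandwidth $k^{-1/d}$. This holds for all $k\ge2$ and for arbitrary, possibly singular, differences supported in a smaller ball. A local version of the lower bound holds for every pair of distributions. For densities bounded above and below, we then find the detection threshold of the permutation PQMass test at each individual alternative. It follows that PQMass with reference points taken from the data attains the minimax rate for $s$-smooth alternatives in $\mathbb R^d$ if and only if $d\le4s$.

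## 1 Introduction

A generative model is often judged by testing whether its output can be told apart from real data. Passing such a test is informative only if we know which errors the test would have caught. PQMass (Lemos et al., 2025) draws $k$ reference points, assigns each observation to the nearest one, and computes Pearson's statistic from the counts. It has been adopted and benchmarked in scientific work (Bayer & Spergel, 2026; Stone, 2026).

Its guarantees are Propositions 2.1 and 2.2 of Lemos et al. Let $p\ne q$ have smooth densities, and draw the reference points from an absolutely continuous law of full support. Then some cell has different masses under $p$ and $q$ with positive probability for $k=2$, and with probability tending to one as $k\to\infty$. As those authors point out, this gives no rate. It does not say how large the difference is, how many samples reveal it, or how to choose $k$.

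Two lines of work come close to these questions. Among **partition methods**, chi-squared-type tests on regular grids attain the minimax separation rate $n^{-2s/(4s+d)}$ (Ingster, 1987; Arias-Castro et al., 2018; Kim et al., 2022). Chan et al. (2014) analysed a centred Pearson statistic on a fixed alphabet. For Voronoi cells with sampled centres, Györfi & Weiss (2021) proved universal consistency of cell averages in separable metric spaces, and left the rates of the resulting classifier open.

Among **partition kernels**, the probability that two points share a random Voronoi cell is the isolation kernel of Qin et al. (2019). Ting et al. (2020) study injectivity of the mean embedding for a variant, and a resemblance between isolation and Laplace kernels has been observed numerically (Ting et al., 2019). Exact Laplace formulas hold for Mondrian and STIT tessellations (Balog et al., 2016; O'Reilly & Tran, 2022). Uniformly random half-spaces give the energy distance (Baringhaus & Franz, 2004), which Gerber et al. (2024) compare with total variation. We know of no corresponding norm equivalence for Voronoi cells, and of no separation rate for PQMass.

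Our results are expressed through a rescaled maximum mean discrepancy (Gretton et al., 2012). For a finite signed measure $\nu$ on $\mathbb R^d$ and $h=k^{-1/d}$, put

$$
\|\nu\|_k^2:=k\iint e^{-|x-x'|/h}\,\nu(dx)\nu(dx')\;\asymp\;\int\frac{|\hat\nu(\xi)|^2}{(1+h|\xi|)^{d+1}}\,d\xi. \tag{1}
$$

Under the assumptions listed in §2.1, we prove the following.

1. The expected chi-squared discrepancy between the cell masses has order $\|p-q\|_k^2$, uniformly in $k\ge2$ and without smoothness (Theorem 2.4).
2. With $n$ samples from each distribution, the detection threshold is $\|p-q\|_k^2\asymp\sqrt k/n$. The converse holds at every alternative, however many tessellations are averaged (Theorem 2.6).
3. The separation rate over Sobolev classes is determined for all $2\le k\le n^2$. Under the constraint $k\le n$ it has a phase transition at $d=4s$ (§3).

## 2 Theory and methods

We observe $n\ge3$ independent points from each of two Borel probability measures $p,q$ on $\mathbb R^d$, and test whether $\mu:=p-q$ is zero.

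### 2.1 The test and the assumptions

**The test.** Draw centres $z_1,\dots,z_k$ i.i.d. from a law $r$, independently of the data. Let $R_1,\dots,R_k$ be their Euclidean Voronoi cells, with ties broken by index. Our $k$ is the $n_R$ of Lemos et al. Taking each centre from held-out data, with a fair coin choosing the sample, gives $r=(p+q)/2$.

Let $X_j,Y_j$ be the two sample counts in $R_j$, and let $N_j=X_j+Y_j$. Pearson's statistic is

$$
\chi^2_{\rm PQM}=\sum_{j:N_j>0}\frac{(X_j-Y_j)^2}{N_j}.
$$

We average it over $T\ge1$ independent tessellations and calibrate by permutation, as proposed in the appendix of Lemos et al. The p-value $\mathsf{pv}$ is the fraction of the $\binom{2n}{n}$ balanced labellings of the pooled data whose statistic is at least the observed one. Rejecting when $\mathsf{pv}\le\alpha$ has level $\alpha$ by exchangeability.

**Assumptions.** Write $B(x,t)$ for a closed ball and $B_t=B(0,t)$. Fix $0<a<b$.

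- **(H1)** $r$ is absolutely continuous, with density in $[a,b]$ on $B_2$.
- **(H2)** (H1) holds, $r(B_2)=1$, and $\mu$ is supported in $B_1$.
- **(H3)** (H2) holds, and $p,q$ are concentrated on $B_2$ with densities in $[a,b]$.

Assumption (H1) is local. If $p,q$ have continuous densities and $r=(p+q)/2$, it holds after translating and rescaling around any point where the densities differ.

**Conventions.** Fix a smooth function $\phi$ supported in the interior of $B_2$. Positive constants $c,C$ depend only on $d,a,b$, and on $\phi$ where it appears. Under (H1), Fubini's theorem shows that cell boundaries are almost surely $|\mu|$-null, so we may treat cells as closed when computing $\mu(R_j)$. For a tuple $y$ of nonzero vectors, the cell of the origin is

$$
P(y)=\{x:\langle x,y_i/|y_i|^2\rangle\le\tfrac12\text{ for all }i\}.
$$

We use the Efron–Stein inequality in the form $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$. Here $F$ is a function of independent variables and $F_i$ is any function of all but the $i$th (Boucheron et al., 2013, Theorem 3.1).

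### 2.2 Separation guarantees: How much do the cells retain?

We first record an elementary extension of the two propositions of Lemos et al.

**Proposition 2.1.** *Let $p\ne q$ be arbitrary and let $r$ have full support. There is $\eta=\eta(p,q,r)>0$ such that, for every $k\ge2$,*

$$
\mathbb P\big(\mu(R_j)=0\text{ for all }j\big)\le e^{-\eta k}.
$$

*Proof.* By the Cramér–Wold theorem, some half-space $H$ has $\mu(H)\ne0$ and $|\mu|(\partial H)=0$. Let $z_1$ approach an interior point of $H$ and let all other centres approach its mirror image. Then $\mu(R_1)\to\mu(H)$ by dominated convergence. So the probability is less than one for each $k$.

Choose $\varrho,\delta$ so that the points outside $B_\varrho$ or within $\delta$ of $\partial H$ have $|\mu|$-mass less than $|\mu(H)|$. By a finite cover, every point of $B_\varrho$ is within $\delta$ of a centre, except with probability exponentially small in $k$. The union of the cells with centres in $H$ then agrees with $H$ off the exceptional set, so it has nonzero $\mu$-mass. The two observations together give the claim. ∎

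This argument gives no useful control of the size of the difference. For that we need Fourier estimates for convex sets, of a kind familiar from discrepancy theory (Beck, 1987).

**Lemma 2.2.** *Let $K\subset B_1$ be a convex body with surface area $|\partial K|$. For all $\rho>0$,*

$$
\int_{|\xi|\ge\rho}|\hat 1_K|^2\le C|\partial K|/\rho.
$$

*If also $K\supset B_\iota$, there are $\Theta>1$ and $c>0$, depending on $d,\iota$, such that $\int_{\rho/\Theta\le|\xi|\le\Theta\rho}|\hat1_K|^2\ge c/\rho$ for all $\rho\ge1$.*

*Proof.* By Plancherel's identity, the average of $|K\triangle(K+v)|$ over $v\in B_{1/\rho}$ is comparable to

$$
\int\min(1,|\xi|^2/\rho^2)\,|\hat1_K(\xi)|^2\,d\xi.
$$

Slicing parallel to $v$ gives $|K\triangle(K+v)|\le|v||\partial K|$, which proves the first bound. If $K\supset B_\iota$ and $|v|\le1$, slicing also gives $|K\triangle(K+v)|\ge c|v|$, so the integral is at least $c/\rho$. By the first bound, the ranges $|\xi|>\Theta\rho$ and $|\xi|<\rho/\Theta$ each contribute at most $C/(\Theta\rho)$. For the latter, write $|\xi|^2=\int_0^{|\xi|}2u\,du$. Now take $\Theta$ large. ∎

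The next lemma is the main step. It shows that the cells which happen to be small simplices already carry enough information.

**Lemma 2.3.** *Assume (H1) and $k\ge d+2$. One can select cells, using only the centres, so that each selected cell has mass at most $C/k$ under every probability measure with density at most $b$ on $B_2$, and so that $U=\sum_{j\text{ selected}}\mu(R_j)^2$ satisfies*

$$
k\,\mathbb EU\ge c\|\phi\mu\|_k^2.
$$

*If $\mu$ has a density bounded in absolute value by $M$ on $B_2$, then also*

$$
\operatorname{Var}U\le CM^2k^{-2}\,\mathbb EU.
$$

*Under (H2), these conclusions hold for every $k\ge2$, with $\mu$ in place of $\phi\mu$.*

*Proof.* **Step 1: selecting simplices.** Let $\mathcal O$ be the set of $(d+1)$-tuples $y$ with $P(y)\subset\operatorname{int}B_1$. It is open, nonempty and invariant under orthogonal maps, and $\tau\mathcal O\subset\mathcal O$ for $0<\tau\le1$. For $y\in\mathcal O$, the set $P(y)$ is a simplex and every $|y_i|<2$.

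Take a ball $\Omega\subset\operatorname{int}B_2$ whose interior contains $\operatorname{supp}\phi$. Put $\ell=c_0h$, with the constant $c_0$ so small that

$$
\operatorname{supp}\phi+B_{6\ell}\subset\Omega,\qquad \Omega+B_{2\ell}\subset B_2,\qquad kb|B_{2\ell}|\le\tfrac12.
$$

Select $j$ if $z_j\in\Omega$, exactly $d+1$ other centres lie in $B(z_j,2\ell)$, and their offsets from $z_j$ are $\ell y$ with $y\in\mathcal O$. Then $R_j=z_j+\ell P(y)$, which gives the mass bound.

Given these $d+2$ centres, the others all avoid $B(z_j,2\ell)$ with probability at least $1/2$. Since $\binom{k-1}{d+1}\ell^{d(d+1)}\ge c$,

$$
\mathbb EU\ge ck\int_\Omega\int_{\mathcal O}\mu(z+\ell P(y))^2\,dy\,dz. \tag{2}
$$

**Step 2: an auxiliary kernel.** Fix $\iota>0$ such that $\mathcal O\cap\{\min_i|y_i|>2\iota\}$ is nonempty, and draw $y$ uniformly from this set. Take $\Theta$ from Lemma 2.2. Independently draw $\tau$ from a smooth density $w$ that is compactly supported in $(0,1)$ and positive on $[1/(2\Theta^2),1/2]$. Define

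$$
S=\tau P(y),\qquad \kappa(x)=\frac{\mathbb E|S\cap(S+x)|}{\mathbb E|S|^2},\qquad m=\hat\kappa=\frac{\mathbb E|\hat1_S|^2}{\mathbb E|S|^2}.
$$

Then $\kappa$ is a radial probability density supported in $B_2$, and $0\le m\le1$. We claim that

$$
m(\xi)\asymp(1+|\xi|)^{-d-1},\qquad |\partial^\beta m(\xi)|\le C_\beta(1+|\xi|)^{-d-1-|\beta|}. \tag{3}
$$

Write $m_1(|\xi|)=\mathbb E|\hat1_{P(y)}(\xi)|^2$ and $w_1(\tau)=\tau^{2d+1}w(\tau)$. For $\xi\neq0$,

$$
m(\xi)=c\int_0^\infty w_1(u/|\xi|)\,m_1(u)\,\frac{du}{u}.
$$

For $|\xi|\ge2\Theta$, the upper bounds follow by differentiating $w_1$ and applying the first part of Lemma 2.2. The lower bound is its second part with $\rho=|\xi|/(2\Theta)$. On the remaining compact set $m$ is smooth. It is also positive, because $m_1$ is analytic, nonnegative and nonzero at $0$. This proves (3).

Put $t_i=2^{-i}\ell$ for $i\ge0$. The tuple $2^{-i}\tau y$ lies in $\mathcal O$ and has density at most $C2^{id(d+1)}$. So (2) gives

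$$
\mathbb E\int_\Omega\mu(z+t_iS)^2\,dz\le C2^{id(d+1)}\,\mathbb EU/k. \tag{4}
$$

**Step 3: inverting the kernel locally.** We begin with the standard parametrix construction. By (3), $|\partial^\beta(1/m)|\le C_\beta(1+|\xi|)^{d+1-|\beta|}$. Integration by parts shows that the inverse Fourier transform of $1/m$ agrees with a Schwartz function outside any neighbourhood of $0$. Multiply it by a smooth cutoff supported in $B_1$ and equal to one near $0$, and let $e_0$ be the Fourier transform of the product.

Then $e_0-1/m$ is Schwartz. Hence so is $\psi=1-me_0$, whose inverse transform is supported in $B_3$. To remove this remainder, set

$$
e_i(\xi)=\psi(\xi)\prod_{1\le l<i}\big(1-m(2^{-l}\xi)\big),\qquad i\ge1.
$$

Since $m(0)=1$, telescoping gives

$$
\sum_{i\ge0}m(2^{-i}\xi)e_i(\xi)=1. \tag{5}
$$

Each $e_i$ has inverse transform supported in $B_5$. Also $0\le1-m(\xi)\le\min(1,2|\xi|)$. Apply this to the last $N$ factors of the product and use the decay of $\psi$. For every $N$ we get

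$$
\|e_i\|_\infty\le C_N2^{-Ni}\quad(i\ge1),\qquad m|e_0|^2\le C(1+|\xi|)^{d+1}. \tag{6}
$$

**Step 4: duality.** Let $\|u\|_*^2=\int(1+h|\xi|)^{d+1}|\hat u|^2$ and $\kappa_t=t^{-d}\kappa(\cdot/t)$. For a Schwartz function $g$, put $u=\phi g$ and $\hat u_i(\xi)=e_i(\ell\xi)\hat u(\xi)$. By (5) and (6), $u=\sum_i\kappa_{t_i}*u_i$ with uniform convergence. The support of $u_i$ is within $5\ell$ of $\operatorname{supp}\phi$, so

$$
\int\kappa_{t_i}*u_i\,d\mu=\frac{1}{t_i^{2d}\,\mathbb E|S|^2}\;\mathbb E\int_\Omega\mu(z+t_iS)\Big(\int_{z+t_iS}u_i\Big)dz.
$$

By Cauchy–Schwarz, Plancherel and (4), this has absolute value at most

$$
C2^{id(d+3)/2}(k\,\mathbb EU)^{1/2}\Big(\int m(t_i\xi)|e_i(\ell\xi)|^2|\hat u(\xi)|^2d\xi\Big)^{1/2}.
$$

Summing with (6) gives $|\int g\phi\,d\mu|\le C(k\,\mathbb EU)^{1/2}\|\phi g\|_*$.

Since $1+h|\xi|\le(1+h|\xi'|)(1+|\xi-\xi'|)$, Young's convolution inequality gives $\|\phi g\|_*\le C\|g\|_*$. By (1), the norm dual to $\|\cdot\|_*$ is equivalent to $\|\cdot\|_k$. Taking the supremum over $g$ proves the bound on $\mathbb EU$.

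**Step 5: variance.** Write $U=\sum_jU_j$, with $U_j=0$ for unselected cells. Let $U^-=\sum_jU_j^-$ be given by the same rule, with the same $\ell$, after deleting $z_1$. All summands are at most $CM^2/k^2$, and only those with $|z_j-z_1|\le2\ell$ can change.

A set of diameter at most $2\ell$ contains at most $d+2$ selected centres. So $B(z_1,2\ell)$ contains at most $C$ of them, before or after the deletion. Efron–Stein gives

$$
\operatorname{Var}U\le\frac{CM^2}{k^2}\;k\,\mathbb E\sum_{j:|z_j-z_1|\le2\ell}(U_j+U_j^-).
$$

By exchangeability, the $U_j$ contribute $(d+2)\mathbb EU$ to $k\,\mathbb E\sum$. By independence of $z_1$, the $U_j^-$ contribute at most $kb|B_{2\ell}|\,\mathbb EU^-\le\mathbb EU^-/2$. Finally $\mathbb EU^-\le2\mathbb EU$, since inserting $z_1$ leaves a given selected cell selected and unchanged with probability at least $1/2$.

**Step 6: few cells.** Assume (H2). For $k\ge d+2$, take $\phi=1$ on $B_1$. For $2\le k\le d+1$, select only $R_1$. The mass and variance bounds are then immediate. Consider configurations

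$$
z_1=t\theta+v-\rho\theta,\qquad z_2=t\theta+v+\rho\theta,
$$

with $|\theta|=1$, $|t|\le1$, $v\perp\theta$, $|v|\le1/4$ and $0<\rho\le1/4$. Here $dz_1dz_2=2^d\rho^{d-1}d\rho\,d\theta\,dt\,dv$. Require the other centres to lie within $1/100$ of $z_2+\theta/4$, which has conditional probability at least $c$.

If $x\in B_1$ and $\langle x,\theta\rangle\le t$, then $|x-z_2-\theta/4|^2\ge|x-z_2|^2+1/16$ and $|x-z_2|\le5/2$. So the other centres are farther from $x$ than $z_2$ is. Hence $R_1\cap B_1=\{x\in B_1:\langle x,\theta\rangle\le t\}$, and

$$
\mathbb EU\ge c\int_{S^{d-1}}\int_{\mathbb R}\mu\{x:\langle x,\theta\rangle\le t\}^2\,dt\,d\theta=c'\int\frac{|\hat\mu(\xi)|^2}{|\xi|^{d+1}}\,d\xi\ge c''\|\mu\|_k^2.
$$

We used that the integrand vanishes for $|t|>1$, Plancherel's identity in $t$, and $h\ge1/2$. ∎

We measure the information kept by a tessellation through

$$
\Lambda=\sum_j\frac{\mu(R_j)^2}{r(R_j)},\qquad \Lambda'=k\sum_j\mu(R_j)^2.
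$$

For $r=(p+q)/2$ and a fixed tessellation, $\chi^2_{\rm PQM}/n\to\Lambda/2$ almost surely. The quantity $\mathbb E\Lambda'/k$ is the squared discrepancy of the Voronoi isolation kernel.

**Theorem 2.4.** *Let $p,q$ be Borel probability measures.*

*(i) Under (H1), for every $k\ge d+2$, both $\mathbb E\Lambda$ and $\mathbb E\Lambda'$ are at least $c\|\phi\mu\|_k^2$.*

*(ii) Under (H2), for every $k\ge2$,*

$$
\mathbb E\Lambda\asymp\mathbb E\Lambda'\asymp\|p-q\|_k^2.
$$

*Proof.* The lower bounds follow from Lemma 2.3, since $\Lambda,\Lambda'\ge ckU$. It remains to bound $\mathbb E(\Lambda+\Lambda')$ above under (H2). We dominate the law of a cell by a measure invariant under rigid motions.

**Step 1: cells with many facets are rare.** Let $\mathcal N_l$ be the set of $y\in(B_2)^l$ for which every $y_i$ contributes a facet to $P(y)$. The set $\mathcal N_0$ is a single point of measure one. Put

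$$
K(y)=P(y)\cap B_1,\qquad \omega_l=\int_{\mathcal N_l}\frac{|\partial K(y)|}{|K(y)|}\,dy.
$$

We claim that for every $\varepsilon>0$,

$$
\omega_l\le C_\varepsilon\varepsilon^l\quad\text{for all }l\ge0. \tag{7}
$$

For almost every $y\in\mathcal N_l$, the points $y_i/|y_i|^2$ are in convex position, since otherwise a constraint would be redundant. Convex position is very unlikely; Bárány (1999) gives sharp results for uniform points, and a crude argument suffices here.

For uniform $y\in(B_2)^l$, the inverted points are i.i.d. with an absolutely continuous law. Take a cube of mass at least $1-\varepsilon$ and split it into $G^d$ equal subcubes. The boundary of a convex set meets at most $CG^{d-1}$ of them. For large $G$, every union of that many subcubes has mass at most $\varepsilon$. A union bound shows that convex position has probability at most $2^{G^d}(2\varepsilon)^l$. Since $\varepsilon$ is arbitrary, $|\mathcal N_l|$ satisfies a bound of the form (7).

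For $l\ge1$, the body $K(y)$ contains the ball of radius $\min_i|y_i|/2$ about $0$. Hence $|\partial K|/|K|\le2d\sum_i|y_i|^{-1}$. Deleting a coordinate maps $\mathcal N_l$ into $\mathcal N_{l-1}$. For $d\ge2$ this gives $\omega_l\le Cl|\mathcal N_{l-1}|$, and (7) follows. For $d=1$ only $l\le2$ matters. Then $|K|\ge1$ for $l\le1$ and $|K|=(|y_1|+|y_2|)/2$ for $l=2$, so each $\omega_l$ is finite.

**Step 2: domination.** Suppose $R_1$ meets $B_1$, and write $z=z_1$. Let

$$
\rho=\max\Big(h,\ \max_{x\in R_1\cap B_1}|x-z|\Big)\le3.
$$

Take any $t\in[\rho,2\rho]$. Let $z+ty_1,\dots,z+ty_l$ be the centres in $B(z,2t)$ whose cells share a facet with $R_1$. Then $y\in\mathcal N_l$ and $R_1\cap B(z,t)=z+tK(y)$. In particular, $\mu(R_1)=\mu(z+tK(y))$.

Shrinking $z+tK(y)$ by a factor $12$ towards a point of $R_1\cap B_1$ places it inside $R_1\cap B_2$. Thus $r(R_1)\ge ct^d|K(y)|$. Since $t\ge h$,

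$$
k+1/r(R_1)\le Ck/|K(y)|.
$$

Now fix $t,z,y$ and the indices of the $l$ neighbours, and bound the conditional probability of the situation just described. If $t>2h$, there must be a point $x\in B_1\cap(z+tK(y))$ with $|x-z|\ge t/2$. Fix one, depending only on $t,z,y$. The remaining centres must avoid the open ball of radius $t/2$ about $x$, which has $r$-mass at least $ct^d$. This has probability at most $C^{l+1}e^{-ckt^d}$. For $t\le2h$ the same bound is trivial.

Average over $t\in[\rho,2\rho]$ with respect to $dt/t$. Sum over the at most $k^l/l!$ sets of neighbours, bound the density of $r$ by $b$, and extend the integral in $z$ to $\mathbb R^d$. Plancherel's identity in $z$ yields

$$
\mathbb E(\Lambda+\Lambda')\le C\int|\hat\mu(\xi)|^2\int_h^6(kt^d)^2e^{-ckt^d}\sum_{l\ge0}\frac{(Ckt^d)^l}{l!}J_l(t\xi)\,\frac{dt}{t}\,d\xi, \tag{8}
$$

where $J_l(\xi)=\int_{\mathcal N_l}|\hat1_{K(y)}(\xi)|^2/|K(y)|\,dy$.

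**Step 3: summation.** The function $J_l$ is radial and at most $C\omega_l$. Polar coordinates and Lemma 2.2 therefore give

$$
\int_{t_0}^{2t_0}J_l(t\xi)\,\frac{dt}{t}\le C\omega_l(1+t_0|\xi|)^{-d-1}.
$$

Apply this with $t_0=2^ih$, $i\ge0$, and use (7). The inner integral in (8) is at most

$$
C_\varepsilon(1+h|\xi|)^{-d-1}\sum_{i\ge0}2^{2id}\exp\big(-(c-C\varepsilon)2^{id}\big).
$$

The series converges for small $\varepsilon$, and (1) completes the proof. ∎

For bounded $k$, Theorem 2.4 describes a discrepancy of energy-distance type. As $k\to\infty$, the norm in (1) tends to a multiple of the $L^2$ norm. In between, features larger than a cell are kept up to a constant factor. An oscillation of wavelength $\delta<h$ keeps a fraction of order $(\delta/h)^{d+1}$ of its energy.

### 2.3 Power guarantees: How many samples are needed?

For one tessellation, define a matrix on the pooled sample by $A_{ii'}=1/N_j$ if the distinct observations $i,i'$ both lie in $R_j$, and $A_{ii'}=0$ otherwise. For $T$ tessellations, average these matrices. The rows of $A$ are nonnegative and sum to at most one.

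With labels $w_i=\pm1$, the averaged Pearson statistic is $Q=w^\top Aw$ plus the average number of occupied cells. The latter does not depend on the labels. Let $Q^*$ be the value of $Q$ at an independent uniform balanced labelling, and put $D=Q-Q^*$. Then

$$
\mathbb E\,\mathsf{pv}=\mathbb P(D\le0). \tag{9}
$$

Let $\mathcal Z$ denote all the centres, and let $\lambda_j=n(p+q)(R_j)$. Let $W$ and $V$ be the respective averages over the tessellations of

$$
\sum_j\frac{n^2\mu(R_j)^2}{1+\lambda_j}\qquad\text{and}\qquad\sum_j\min(1,\lambda_j^2).
$$

The following lemma is a fixed-sample, permutation counterpart of the Poisson moment bounds of Chan et al. (2014). The use of two moments to control permutation tests follows Kim et al. (2022).

**Lemma 2.5.** *For arbitrary $p,q$, with universal constants,*

$$
\mathbb E(D\mid\mathcal Z)\asymp W,\qquad \mathbb E(\|A\|_F^2\mid\mathcal Z)\le V,\qquad \operatorname{Var}(D\mid\mathcal Z)\le C(W+V).
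$$

*Proof.* By linearity and convexity, it suffices to treat one fixed tessellation. Write $p_j,q_j,\mu_j$ for the cell masses.

**Mean.** Two distinct balanced random labels have covariance $-1/(2n-1)$. Given the data, the mean of $D$ is therefore

$$
\sum_{j:N_j>0}\frac{2n[X_j(X_j-1)+Y_j(Y_j-1)]-4(n-1)X_jY_j}{(2n-1)N_j}.
$$

Insert $1/N_j=\int_0^1(1-u)^{N_j-1}du$ and use the binomial generating functions. The three terms combine into a multiple of $[p_j(1-q_ju)-q_j(1-p_ju)]^2=\mu_j^2$, giving

$$
\mathbb ED=\frac{2n^2(n-1)}{2n-1}\sum_j\mu_j^2\int_0^1(1-u)\big[(1-p_ju)(1-q_ju)\big]^{n-2}du.
$$

The integrand is at most $e^{-\lambda_ju/3}$, and at least $1/4$ for $u\le1/(2+2\lambda_j)$. So the integral has order $1/(1+\lambda_j)$.

**The relabelled statistic.** We have $\|A\|_F^2\le\#\{j:N_j\ge2\}$, which has mean at most $V$. In the expansion of $(Q^*)^2$, terms whose index pairs share exactly one index have nonpositive mean. A product of four distinct labels has mean $3/((2n-1)(2n-3))$. By Cauchy–Schwarz, the second moment of $Q^*$ given the data is thus at most $8\|A\|_F^2$.

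**The observed statistic.** Delete one observation. Let $N'$ and $\Delta'$ be the sum and difference of the remaining counts in $R_j$. Restoring the observation to that cell changes $Q$ by at most

$$
\frac{3|\Delta'|+1_{\{N'>0\}}}{N'+1}.
$$

The second moment of this quantity is at most $C(n^2\mu_j^2+\lambda_j)/(1+\lambda_j)^2$. For $\lambda_j\le1$, this follows by dropping the denominator. For $\lambda_j>1$, use Cauchy–Schwarz with the binomial moment bounds $\mathbb E\Delta'^4\le C(n^2\mu_j^2+\lambda_j)^2$ and $\mathbb E(N'+1)^{-4}\le C\lambda_j^{-4}$. Efron–Stein now gives

$$
\operatorname{Var}Q\le C\sum_j\lambda_j\frac{n^2\mu_j^2+\lambda_j}{(1+\lambda_j)^2}\le C(W+V).
$$

Finally, $\operatorname{Var}D\le2\operatorname{Var}Q+2\mathbb E(Q^*)^2$. ∎

**Theorem 2.6.** *Suppose $p,q$ have densities at most $b$ on $B_2$, and let $M\le b$ be the essential supremum of their absolute difference there. Let $T\ge1$.*

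*(i) Under (H1), for $d+2\le k\le n$,*

$$
\mathbb E\,\mathsf{pv}\le\frac{C}{\|\phi\mu\|_k^2}\Big(\frac{\sqrt k}{n}+\frac{M^2}{Tk}\Big). \tag{10}
$$

*(ii) Under (H3), the bound (10) holds for all $2\le k\le n^2$, with $\mu$ in place of $\phi\mu$.*

*(iii) Under (H3), for all $2\le k\le n^2$,*

$$
\|\mu\|_k^2\le c\sqrt k/n\quad\Longrightarrow\quad\mathbb E\,\mathsf{pv}\ge c.
$$

*Proof.* Put $\sigma=n\sqrt k/(n+k)$. Then $\sigma\ge1/2$ and $\sigma^2\asymp\min(k,n^2/k)$. Put $\vartheta=n\|\phi\mu\|_k^2/\sqrt k$, taking $\phi=1$ on $B_1$ in (ii) and (iii).

In all cases $\mathbb EV\le C\sigma^2$. For $k\le n$, this follows from $V\le k$. For larger $k$ we have (H3). If $x,x'\in B_2$ share a cell, one of them is at distance at least $|x-x'|/2$ from every centre. This has probability at most $2e^{-ck|x-x'|^d}$. Integrating in $x,x'$ gives $\mathbb E\sum_j\lambda_j^2\le Cn^2/k$.

**Proof of (i) and (ii).** Let $\bar U$ be the average of $U$ over the tessellations. Lemma 2.3 and Chebyshev's inequality give

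$$
\mathbb P(\bar U<\mathbb EU/2)\le\frac{CM^2}{Tk\|\phi\mu\|_k^2}.
$$

Selected cells have $\lambda_j\le Cn/k$. Outside this event, therefore, $W\ge cn^2k\bar U/(n+k)\ge c\vartheta\sigma$.

By Lemma 2.5, $\mathbb P(D\le0\mid\mathcal Z)\le C(W+V)/W^2$. So the remaining contribution to (9) is at most $C/(\vartheta\sigma)+C/\vartheta^2$. This is at most $C/\vartheta$ when $\vartheta\ge1$, and (10) is trivial otherwise.

**Proof of (iii).** We show that $D$ fluctuates on the scale $\sigma$ for every $T$, whereas its mean is at most $C\vartheta\sigma$.

Generate the random labelling as follows. Put the pooled observations in uniformly random order $u_1,u_1',\dots,u_n,u_n'$. Give $u_i,u_i'$ the labels $\zeta_i,-\zeta_i$, for independent uniform signs $\zeta_i$. Given the permutation, these observations are independent, with densities in $[a,b]$ on $B_2$. Up to a term not depending on $\zeta$, we have $Q^*=\sum_{i\ne j}g_{ij}\zeta_i\zeta_j$, where

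$$
g_{ij}=A(u_i,u_j)-A(u_i,u_j')-A(u_i',u_j)+A(u_i',u_j').
$$

**Step 1: nearby pairs.** Let $F=\{|u_1-u_2|\le\gamma h\}$. We claim that, for a small constant $\gamma$,

$$
\mathbb E(g_{12}1_F)\ge\frac{c}{n+k}. \tag{11}
$$

By linearity, take $T=1$. In this step the constants do not depend on $\gamma$ until it is fixed at the end.

First consider the event that $u_1,u_2$ lie in the same cell $R_j$. Then $g_{12}\ge1_{\{u_1',u_2'\notin R_j\}}/N_j\ge0$.

Call $z_j$ isolated if $B(z_j,2c_1h)$ lies in $B_2$ and contains no other centre. For small $c_1$ this has probability at least $7/8$. So with probability at least $1/2$, at least $3k/4$ centres are isolated, and in particular at least two are. At most $k/4$ cells have $r$-mass above $4/k$. On this event, at least $k/2$ cells therefore satisfy

$$
B(z_j,c_1h)\subset R_j\cap B_2,\qquad r(R_j)\le\frac4k,\qquad 1-r(R_j)\ge\max\Big(1-\frac4k,\frac ck\Big)\ge c'.
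$$

Take such a cell and $\gamma\le c_1/2$. The event $F\cap\{u_1,u_2\in R_j,\ u_1',u_2'\notin R_j\}$ has probability at least $c\gamma^d/k^2$. Given this event, Jensen's inequality bounds the mean of $1/N_j$ below by $1/(2+Cn/k)$. Summing over these cells, the same-cell contribution to (11) is at least $c\gamma^d/(n+k)$.

Next consider the event that $u_1,u_2$ lie in different cells. We have $g_{12}\ge-A(u_1,u_2')-A(u_1',u_2)$. Condition on the data, the centres and the indices of $u_1,u_2$. Since row sums are at most one, the right side has mean at least $-1/(n-1)$.

On $F$, the two points can be separated only if two centres have distances from $u_1$ that differ by at most $2\gamma h$. Given $u_1,u_2$, this has probability at most

$$
\min(1,Ck^2\gamma)\le C\gamma^{1/4}\sqrt k.
$$

Since $\mathbb P(F)\le C\gamma^d/k$ and $n+k\le2n\sqrt k$, the different-cell contribution is at least $-C\gamma^{d+1/4}/(n+k)$. Fixing $\gamma$ small proves (11).

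**Step 2: fluctuations.** Let $\Gamma=\sum_{i\ne j}g_{ij}^2$. Then $\Gamma\le4\|A\|_F^2$, so $\mathbb E\Gamma\le C\sigma^2$. Let $I$ count the ordered pairs $i\ne j$ with $|u_i-u_j|\le\gamma h$. The density bound and $k\le n^2$ give

$$
\mathbb EI^2\le C(n^4/k^2+n^2/k)\le Cn^4/k^2.
$$

By (11), Cauchy–Schwarz and Hölder's inequality,

$$
c\,\frac{\sigma n}{\sqrt k}\le\mathbb E\sqrt{\Gamma I}\le(\mathbb E\sqrt\Gamma)^{1/2}(\mathbb E\Gamma)^{1/4}(\mathbb EI^2)^{1/4}.
$$

Hence $\mathbb E\sqrt\Gamma\ge c\sigma$.

As a function of $\zeta$, the variable $D$ is a polynomial of degree at most two with variance $2\Gamma$. Bonami's inequality for such polynomials states that $\|D\|_4\le3\|D\|_2$ (O'Donnell, 2014, Chapter 9). By Hölder's inequality, $\|D\|_1\ge\|D\|_2/9\ge\sqrt\Gamma/9$, with norms taken over $\zeta$. Therefore $\mathbb E|D|\ge c\sigma$.

**Step 3: comparison with the mean.** Under (H3), $\lambda_j\ge cn\,r(R_j)$. Lemma 2.5 and Theorem 2.4 give

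$$
\mathbb ED\le C\,\mathbb EW\le C\min\Big(n\,\mathbb E\Lambda,\ \frac{n^2}{k}\mathbb E\Lambda'\Big)\le C\vartheta\sigma.
$$

Let $D_-=\max(-D,0)$. For $\vartheta$ below a small constant, $\mathbb ED_-=(\mathbb E|D|-\mathbb ED)/2\ge c\sigma$.

Since $\mathbb E(D\mid\mathcal Z)\ge0$, we have $D_-\le|D-\mathbb E(D\mid\mathcal Z)|$. Thus $\mathbb ED_-^2\le C\,\mathbb E(W+V)\le C\sigma^2$. Finally,

$$
\mathbb E\,\mathsf{pv}\ge\mathbb P(D<0)\ge\frac{(\mathbb ED_-)^2}{\mathbb ED_-^2}\ge c.\qquad∎
$$

By Markov's inequality, the type II error at level $\alpha$ is at most $\mathbb E\,\mathsf{pv}/\alpha$. Conversely, $\mathbb E\,\mathsf{pv}\ge c$ forces a type II error of at least $c/2$ at every level $\alpha\le c/2$.

When $T\ge nk^{-3/2}$, the second term of (10) is absorbed by the first. Under (H3), the detection threshold is then

$$
\|p-q\|_k^2\asymp\sqrt k/n,
$$

and further tessellations cannot improve its order. For $k\le n$, the choice $T=\lceil nk^{-3/2}\rceil$ uses at most $2n$ reference points in total.

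## 3 Choosing the number of regions

Fix $s,L>0$ and assume $a<|B_2|^{-1}<b$. Let $\mathcal P_s$ consist of the pairs $(p,q)$ as in (H3) whose density difference $f$ satisfies $\int(1+|\xi|)^{2s}|\hat f|^2\le L^2$. The reference law may be any $r$ allowed by (H2), such as $(p+q)/2$ or the uniform law on $B_2$. Constants may now also depend on $s,L$. Define

$$
\epsilon_{n,k}=\max\Big\{\frac{k^{1/4}}{\sqrt n},\ \big(nk^{1/2+1/d}\big)^{-s/(2s+d+1)}\Big\},\qquad k_*=n^{2d/(4s+d)}.
$$

**Corollary 3.1.** *Let $2\le k\le n^2$.*

*(i) Suppose $T\ge nk^{-3/2}$ or $k\ge k_*$. For $\alpha,\beta\in(0,1)$, the level-$\alpha$ test has power at least $1-\beta$ against every pair in $\mathcal P_s$ with $\|f\|_{L^2}\ge C_{\alpha,\beta}\,\epsilon_{n,k}$.*

*(ii) There is a pair in $\mathcal P_s$ with $\|f\|_{L^1}\asymp\|f\|_{L^2}\asymp\epsilon_{n,k}$ against which the power is at most $1-c$, for every $T$ and every level $\alpha\le c$.*

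*Proof.* Put $\Psi(\epsilon)=\epsilon^2(1+h\epsilon^{-1/s})^{-d-1}$. Then $\Psi(\epsilon)/\epsilon^2$ is increasing, and $\Psi(\epsilon_{n,k})\asymp\sqrt k/n$.

(i) Let $\epsilon=\|f\|_{L^2}$. The Sobolev bound puts at least half of $\int|\hat f|^2$ in the ball $|\xi|\le\rho:=C\epsilon^{-1/s}$. Hence $\|\mu\|_k^2\ge c\Psi(\epsilon)$. Theorem 2.6(ii) proves the claim when $T\ge nk^{-3/2}$.

Now suppose $k\ge k_*$. If $s\le d/2$, then $k\ge n^{2/3}$, so the preceding case applies to every $T$. If $s>d/2$, splitting the Fourier integral at $\rho$ gives

$$
M\le C\int|\hat f|\le C\big(\epsilon\rho^{d/2}+L\rho^{d/2-s}\big)\le C\epsilon^{1-d/(2s)}.
$$

Also $\epsilon_{n,k}\ge h^s$, so $\|\mu\|_k^2\ge c\epsilon^2$. The second term of (10) is therefore at most $C(h^s/\epsilon)^{d/s}$. Both terms are as small as required once $C_{\alpha,\beta}$ is large.

(ii) Fix a nonzero smooth radial function $\varphi$ supported in $B_1$. Give $p,q$ the densities $|B_2|^{-1}\pm f/2$ on $B_2$, where

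$$
f(x)=\epsilon\varphi(x)\sin(\rho x_1),\qquad \rho=c_2\epsilon^{-1/s},\qquad \epsilon=c_3\epsilon_{n,k}.
$$

This function is odd, so it has integral zero. For $\rho\ge1$, its $L^1$ and $L^2$ norms have order $\epsilon$. Its transform consists of two translates of $\hat\varphi$ by vectors of length $\rho$. The rapid decay of $\hat\varphi$ gives a Sobolev norm of at most $C\epsilon\rho^s=Cc_2^s$, and

$$
\|\mu\|_k^2\le C\epsilon^2(1+h\rho)^{-d-1}.
$$

Choose $c_2$ to meet the Sobolev bound. Since $\epsilon_{n,k}\le1$, a small $c_3$ then ensures $\rho\ge1$, the density bounds, and the hypothesis of Theorem 2.6(iii). ∎

Thus $\epsilon_{n,k}$ is the separation rate of PQMass in $L^2$. It is also the rate in total variation, since $\|f\|_{L^1}\le C\|f\|_{L^2}$ on this class.

**A fixed number of regions.** For bounded $k$, with enough tessellations, the rate is $n^{-s/(2s+d+1)}$. The same exponent arises from the comparison of energy distance and total variation in Gerber et al. (2024).

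**The optimal number of regions.** The rate is minimised at $k\asymp k_*$, where it has order $n^{-2s/(4s+d)}$. A single tessellation with $k=\lceil k_*\rceil$ attains it. This is the minimax rate over all two-sample tests (Ingster, 1987; Arias-Castro et al., 2018, Theorems 1 and 3). Their lower bound perturbs a flat density by smooth bumps with random signs, and these alternatives lie in $\mathcal P_s$ when the bumps are placed inside $B_1$.

**Reference points taken from the data.** The algorithm of Lemos et al. removes its centres from the samples, so $k$ is at most of the order of the sample size. Under the constraint $k\le n$,

$$
\min_{2\le k\le n}\epsilon_{n,k}\asymp
\begin{cases}
n^{-2s/(4s+d)},& d\le4s,\\[4pt]
n^{-\frac{s(3d+2)}{2d(2s+d+1)}},& d>4s.
\end{cases}
$$

The second rate is polynomially slower than the minimax rate, because

$$
4d(2s+d+1)-(3d+2)(4s+d)=(d+2)(d-4s)>0.
$$

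By Corollary 3.1(ii), averaging independent tessellations cannot close this gap. Simulating $\lceil k_*\rceil$ centres from the uniform law does close it.

## 4 Limitations

Our constants depend on $d$, and we treat only Euclidean distance. The results do not describe a regime in which the dimension grows with the sample size.

The lower bounds on information and power need only local assumptions, but the matching converses use (H2) or (H3). The converse for the test shows that power stays bounded away from one at small levels. We do not show that it approaches the level.

We use equal sample sizes, which can be arranged by discarding observations. As in the propositions of Lemos et al., the centres are i.i.d. and independent of the counted points. We do not analyse the variants that take exactly half of the centres from each sample, or that reuse counted points as centres in later tessellations.

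## 5 Conclusion

Up to constants, a random Voronoi tessellation with $k$ cells retains the same information about $p-q$ as a Laplace kernel of bandwidth $k^{-1/d}$. This equivalence turns the consistency of PQMass into a sharp finite-sample detection threshold. It also identifies the best number of regions, a number of tessellations that suffices, and the range $d\le4s$ in which reference points drawn from the data give a minimax optimal test.

## References

- Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30. arXiv:1607.08156.
- Balog, M., Lakshminarayanan, B., Ghahramani, Z., Roy, D. M., and Teh, Y. W. (2016). The Mondrian kernel. *UAI*. arXiv:1606.05241.
- Bárány, I. (1999). Sylvester's question: the probability that $n$ points are in convex position. *Ann. Probab.* 27.
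- Baringhaus, L., and Franz, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.* 88.
- Bayer, A. E., and Spergel, D. N. (2026). Beyond $\chi^2$: ensemble null tests for reliable scientific discovery. arXiv:2610.40167.
- Beck, J. (1987). Irregularities of distribution. I. *Acta Math.* 159.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Gerber, P. R., Jiang, T., Polyanskiy, Y., and Sun, R. (2024). Density estimation using the perceptron. arXiv:2312.17701.
- Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *JMLR* 13.
- Györfi, L., and Weiss, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR* 22. arXiv:2010.00636.
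- Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.
- Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50. arXiv:2003.13208.
- Lemos, P., Sharief, S., Whitammer, E. S., Salhi, S., Stone, C., Perreault-Levasseur, L., and Hezaveh, Y. (2025). PQMass: probabilistic assessment of the quality of generative models using probability mass estimation. *ICLR*. arXiv:2402.04355.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- O'Reilly, E., and Tran, N. (2022). Stochastic geometry to generalize the Mondrian process. *SIAM J. Math. Data Sci.* 4. arXiv:2002.00797.
- Qin, X., Ting, K. M., Zhu, Y., and Lee, V. C. S. (2019). Nearest-neighbour-induced isolation similarity and its impact on density-based clustering. *AAAI*. arXiv:1907.00378.
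- Stone, C. (2026). PTED: a multi-dimensional two-sample test for scientific inference and generative machine learning. arXiv:2609.38388.
- Ting, K. M., Wells, J. R., and Washio, T. (2019). Isolation kernel: the X factor in efficient and effective large scale online kernel learning. arXiv:1907.01104.
- Ting, K. M., Xu, B.-C., Washio, T., and Zhou, Z.-H. (2020). Isolation distributional kernel: a new tool for point & group anomaly detection. arXiv:2009.12196.
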